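# Optimizing Quantiles of Linear Losses with an Inconsistent Gradient Estimator

Claude

*Autonomous unpublished manuscript*

The gradient of a sample quantile, known as the infinitesimal-perturbation-analysis (IPA) estimator, is read off a single observation and is generally inconsistent. We show that it can nevertheless be used for optimization without batching, smoothing, or resampling. We consider losses that are linear in $p\ge2$ decision variables, with random coefficients that have a smooth, positive, rapidly decreasing density. Gradient descent is run on the sample quantile of one i.i.d. sample of size $n$, starting in a ball on which the true gradient flow contracts toward a nondegenerate minimizer. The step lengths are of order $n^{-\gamma}$, $0<\gamma<1/2$, and vary at random by an arbitrarily small fixed percentage. We prove that the iterates converge to the true minimizer and that their average is asymptotically normal. For $\gamma=2/5$ the rate is $n^{-2/5}$, whereas the exact minimizer of the same sample quantile converges at no power faster than $n^{-1/3}$. Combining finitely many runs brings the exponent arbitrarily close to $1/2$.

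*Subject classifications:* quantile; value-at-risk; perturbation analysis; sample average approximation; gradient descent.

## 1. Introduction

A main reason to estimate quantile sensitivities is to optimize quantiles, for example to choose the portfolio with the smallest value-at-risk (VaR). The simplest approach is to draw one sample and run gradient descent on the sample quantile. This is also what automatic differentiation does.

The approach appears to be unsound for three reasons. First, Hong (2009) shows that the gradient of the sample quantile is asymptotically unbiased but that its variance does not vanish. Second, the sample quantile is a jagged function with many local minima. Third, even its global minimizer is a poor estimator, because the problem is of cube-root type.

In this paper we show that, for linear losses with smooth densities and slightly randomized step lengths, the first defect cures the other two. Although the data never change, successive IPA estimates behave much like independent stochastic gradients. Their noise carries the iterates past the local minima and then spreads them over a small neighborhood of the optimum. The average iterate therefore responds to a smoothed sample quantile, although the algorithm never computes one.

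### 1.1. Literature Review

Hong (2009) restores consistency by batching. Other remedies use kernels (Liu and Hong 2009) or conditioning (Fu et al. 2009), and Jiang and Fu (2015) identify special cases in which IPA is itself consistent. Noorani et al. (2024) trace an instability in conformal training to the variance of the IPA estimator and replace it by a local average.

The sample VaR can be minimized globally (Pang and Leyffer 2004), although the problem is NP-hard in general (Benati and Rizzi 2007). It can also be smoothed first (Gaivoronski and Pflug 2005, Peña-Ordieres et al. 2020). Stochastic approximation methods instead draw new observations at every iteration (Hu et al. 2022, Cao et al. 2026). Kim and Pollard (1990) develop cube-root asymptotics. Faster rates in such problems have been obtained by kernel smoothing (Horowitz 1992), Laplace-type estimators (Jun et al. 2015), and sample splitting (Banerjee et al. 2019). Our rates are comparable to those of explicit smoothing. What is new is that descent on the unaltered sample quantile attains them.

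The closest work in spirit is Kong and Tao (2020), who show that gradient descent with large steps on a two-scale objective can mimic stochastic gradient descent. Their limit theorem keeps the step fixed and assumes that nondegenerate invariant distributions exist. They leave iterate averaging for future study. We know of no earlier consistency or central limit theorem for multivariate IPA descent on a single sample.

We borrow several general ideas:

- iterate averaging (Polyak and Juditsky 1992);
- the view of gradient noise as smoothing (Kleinberg et al. 2018);
- bias expansion and extrapolation in the step size (Dieuleveut et al. 2020);
- Poisson equations in stochastic approximation (Benveniste et al. 1990);
- evaluation of a nonsmooth gradient at a random point of a segment (Zhang et al. 2020);
- the use of high moments to show that fluctuations average out (Erdős et al. 2013).

Along a line, the sample quantile is the path of a tagged particle in the collision model of Harris (1965).

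### 1.2. Contributions and Organization

Section 2 gives the model, the algorithm, and two assumptions that are in force throughout. In §3, we derive a formula for the joint distribution of IPA estimators at several points. In §4, we use it to show that the IPA error averages out along one step, and averages out further along two. These bounds are uniform in the starting point of the step, so they remain valid when the data are reused. In §5, we prove that the iterates are consistent.

The main result is Theorem 4 in §6. With mean step length $\eta=cn^{-\gamma}$, $0<\gamma<1/2$, the average iterate is asymptotically normal, with bias $O(\eta)$ and an explicit covariance of order $(n\sqrt\eta)^{-1}$. In §7, we show that for $1/3<\gamma<1/2$ its optimality gap is negligible compared with that of the exact sample minimizer. Section 8 concludes and lists the cases that are not covered.

## 2. Problem Definition

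Let $X=(Y,V)\in\mathbb R\times\mathbb R^p$, with $p\ge2$ fixed, and let
$$h(\theta,X)=Y+\theta\cdot V .$$
For a portfolio of $p+1$ assets whose weights sum to one, $Y$ is the loss of a reference asset and $V$ is the vector of excess losses. We call $V$ the *slope* of $X$. Fix $\alpha\in(0,1)$ and let $q(\theta)$ be the $\alpha$-quantile of $h(\theta,X)$.

**Assumption 1.** *$X$ has an everywhere positive density $\phi$ in the Schwartz class. That is, $\phi$ and all its derivatives decrease faster than every power.*

The pair $(h(\theta,X),V)$ has density $\rho(t,v;\theta)=\phi(t-\theta\cdot v,v)$. Define
$$f(t;\theta)=\int\rho(t,v;\theta)\,dv,\qquad \nu_\theta(v)=\frac{\rho(q(\theta),v;\theta)}{f(q(\theta);\theta)} .$$
We write $\nu_\theta\psi$ for $\int\psi(v)\nu_\theta(v)\,dv$. The function $q$ is smooth by the implicit function theorem, and $\nabla q(\theta)$ is the mean of $\nu_\theta$ (Hong 2009, Theorem 2). For bounded $t$ and $\theta$, the functions $\rho$, $|\partial_t\rho|$, and $\nu_\theta$ are at most a constant times $\bar\rho(v)=(1+|v|)^{-p-2}$.

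**Assumption 2.** *There are $\theta^*$, $R$, and $c_0>0$ such that $(\theta-\theta^*)\cdot\nabla q(\theta)\ge c_0|\theta-\theta^*|^2$ for $|\theta-\theta^*|\le R$. The starting point $\theta_0$ is fixed, and $|\theta_0-\theta^*|<R$.*

It follows that $\nabla q(\theta^*)=0$ and that $H=\nabla^2q(\theta^*)$ is positive definite. If $X$ is nondegenerate normal, $\alpha>1/2$, and $q$ has a minimizer, then both assumptions hold for every $\theta_0$. In the proofs we take $\theta^*=0$, replacing $Y$ by $Y+\theta^*\cdot V$.

Given i.i.d. observations $X_1,\dots,X_n$, let $\hat q(\theta)$ be the $r$th smallest of the $h(\theta,X_i)$, where $r=\lceil n\alpha\rceil$. The observation that attains it is *selected* at $\theta$, with ties going to the smallest index. Its slope $D(\theta)$ is the IPA estimator, and $D=\nabla\hat q$ almost everywhere. We study
$$\theta_{k+1}=\theta_k-\eta\,\tau_{k+1}D(\theta_k),\qquad \bar\theta=\frac1n\sum_{k=n+1}^{2n}\theta_k. \tag{1}$$
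Here $\eta=cn^{-\gamma}$ with $c>0$ and $0<\gamma<1/2$. The scalars $\tau_k$ are i.i.d. uniform on $[1-a,1+a]$ and independent of the data, and $a\in(0,1)$ is fixed. The letters $\tau$ and $\sigma$ always denote independent variables with this law, and $\mathrm E_\tau$, $\mathrm E_\sigma$ average over them alone.

Throughout,
$$m=n\eta,\qquad \varepsilon=m^{-1/2},\qquad \kappa=m^{-1/4}+\eta^{1/2},\qquad \Lambda=n^\delta,$$
where $\delta>0$ is arbitrarily small. Because $\gamma<1/2$, we have $\varepsilon\le\sqrt\eta$ for large $n$. We use three conventions.

- A quantity is *negligible* if it is $O(n^{-A})$ for every $A$.
- $x\lesssim y$ means $|x|\le C\Lambda^{C'}y$, where $C'$ depends only on $p$. The constant $C$ may depend on any fixed quantity, including the order of a moment.
- $x\prec y$, or $x=O_\prec(y)$, means that for every $\delta'>0$, with probability tending to one, $|x|\le n^{\delta'}y$ holds simultaneously for all values of the free parameters.

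Let $e$ be $\hat q-q$ multiplied by a fixed smooth cutoff of compact support that equals one on $\{|z|\le R+2\}$. Let $d(z,z')=\max(|z-z'|,1/n)$. The following standard estimates are proved in the appendix. The last is a uniform version of the representation of Bahadur (1966).

**Lemma 1.** *Outside an event of negligible probability, $\max_i|V_i|\le\Lambda$, and for all $z,z'$,*
$$|e(z)|\le\Lambda n^{-1/2},\qquad |e(z)-e(z')|\le\Lambda\sqrt{d(z,z')/n}. \tag{2}$$
*Moreover, for all $|z|\le R$,*
$$\Big|e(z)+\frac{1}{nf(q(z);z)}\sum_{i=1}^n\big(1\{h(z,X_i)\le q(z)\}-\alpha\big)\Big|\le\Lambda n^{-3/4}. \tag{3}$$

Let $g$ range over a bounded set of Schwartz functions, and let $1/n\le s\le1$. Integrating by parts, subtracting the constant $e(z)$, and using (2), we obtain for each $j\ge0$
$$\nabla_z^{\,j}\int\nabla e(z+sy)g(y)\,dy\prec n^{-1/2}s^{-1/2-j}. \tag{4}$$

## 3. A Closed Form of the Joint Distribution of IPA Estimators

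Consider distinct points $z_1,\dots,z_M$ in $\{|z|\le R+2\}$, at mutual distances at most one. For levels $t_1,\dots,t_M$, define
$$I(x)=\big(1\{h(z_j,x)\le t_j\}\big)_{j\le M},\qquad \chi(\omega)=\mathrm E\,e^{\mathrm i\omega\cdot I(X)},\quad\omega\in[-\pi,\pi]^M .$$

Group the points according to the observation they select. This gives a partition $\mathcal P$ of $\{1,\dots,M\}$. If block $B$ selects $x_B$, the levels are $t_j=h(z_j,x_B)$ for $j\in B$. In the absence of ties, these selections occur exactly when $\sum_{i\le n}I(X_i)=r\mathbf 1$. By exchangeability and Fourier inversion, a bounded function $F$ of the selected observations has expectation
$$\sum_{\mathcal P}\frac{n!\,(2\pi)^{-M}}{(n-|\mathcal P|)!}\iint F\,\chi(\omega)^{n-|\mathcal P|}e^{-\mathrm ir\omega\cdot\mathbf 1}\prod_{B\in\mathcal P}\Big[e^{\mathrm i\omega\cdot I(x_B)}\phi(x_B)\,dx_B\Big]d\omega. \tag{5}$$
The same derivation applies when the position of a point depends on the slope selected at an earlier point, provided that ties have probability zero.

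Call the first point of each block its *leader* and the others *followers*. We describe $x_B$ by its slope $v$ and its level $t_j$ at the leader $j$, so that $\phi(x_B)\,dx_B=\rho(t_j,v;z_j)\,dt_j\,dv$. Put
$$d_j=\min_{l\ne j}d(z_j,z_l),\qquad d_j^-=\min_{l<j}d(z_j,z_l),\qquad d_1^-=1,$$
so that $d_j^-\ge d_j$. Call the levels *typical* if, for all $j$ and $l$,
$$|t_j-q(z_j)|\le\Lambda n^{-1/2},\qquad |t_j-t_l|\le\Lambda|z_j-z_l|,$$
$$|t_j-t_l-q(z_j)+q(z_l)|\le\Lambda\sqrt{d(z_j,z_l)/n}.$$
By Lemma 1, inserting the indicator of typical levels into $F$ causes a negligible error. This indicator depends only on positions and levels.

For a nonempty $S\subset\{1,\dots,M\}$, let $\ell(S)$ be the distance between the points in $S$ and the remaining points. Set $\ell(S)=1$ if none remain. Let $\|x\|$ be the distance from $x$ to $2\pi\mathbb Z$, and define
$$\mathcal K=\big\{\omega:\ \|\omega\cdot\mathbf 1_S\|\le\Lambda(n\ell(S))^{-1/2}\text{ for all }S\big\}.$$

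**Lemma 2.** *For typical levels, $|\chi(\omega)|^{n-M}$ is negligible outside $\mathcal K$. The volume of $\mathcal K$ is at most $C\Lambda^M\prod_j(nd_j^-)^{-1/2}$.*

**Proof.** Let $X'$ be an independent copy of $X$. Because $\Pr\{I(X')=0\}$ is bounded below,
$$1-|\chi(\omega)|^2=\mathrm E\big[1-\cos\omega\cdot(I(X)-I(X'))\big]\ge C^{-1}\mathrm E\|\omega\cdot I(X)\|^2 .$$
Fix $S$ and put $y_j(v)=t_j-z_j\cdot v$, so that $I_j(y,v)=1\{y\le y_j(v)\}$. For $j\in S$ and $l\notin S$, the affine function $y_j-y_l$ has a gradient of length at least $\ell(S)$. Hence, for $v$ in at least half of the unit ball, all these differences exceed $\ell(S)/C$ in absolute value.

For such $v$, sort the $y_j(v)$. They form alternating runs of indices inside and outside $S$, separated by gaps of length at least $\ell(S)/C$. Add a unit gap at each end. On each gap $I(\cdot,v)$ is constant, and $\mathbf 1_S$ is a signed sum of at most $M+1$ of these constant vectors. Therefore $\|\omega\cdot I\|\ge\|\omega\cdot\mathbf 1_S\|/(M+1)$ on some gap. Because $\phi$ is bounded below on compact sets,
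$$1-|\chi(\omega)|^2\ge C^{-1}\ell(S)\|\omega\cdot\mathbf 1_S\|^2 .$$
This proves the first claim.

Take a minimum spanning tree of the points, rooted at $z_1$. Deleting an edge cuts off a set $S$ for which $\ell(S)$ is the length of that edge. These $M-1$ vectors $\mathbf 1_S$, together with $\mathbf 1$, form a basis of $\mathbb Z^M$. If $\ell_1,\dots,\ell_{M-1}$ are the edge lengths, then
$$\operatorname{vol}\mathcal K\le C\Lambda^Mn^{-1/2}\prod_i\big(n\max(\ell_i,1/n)\big)^{-1/2}.$$

Now delete all edges longer than $x\ge1/n$. Each component has diameter at most $Mx$, so only its first point can have $d_j^->Mx$. Thus
$$\#\{j\ge2:d_j^->Mx\}\le\#\{i:\ell_i>x\}.$$
Comparing the sorted sequences gives $\prod_{j\ge2}d_j^-\le M^M\prod_i\max(\ell_i,1/n)$, which proves the second claim. □

The next lemma shows how each point can contribute a small factor to (5).

**Lemma 3.** *Fix $\mathcal P$, and restrict attention to typical levels and $\omega\in\mathcal K$.*

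*(a) For fixed positions and slopes, $n^{|\mathcal P|}$ times the joint volume of the admissible $\omega$ and leader levels is at most*
$$C\Lambda^{2M}\prod_{j\text{ a follower}}(nd_j^-)^{-1/2}.$$

*(b) Let $x$ have level $t_j$ at $z_j$ and slope $v$, and put $\mu_j(v)=\min_{l\ne j}|t_j+v\cdot(z_l-z_j)-t_l|$. Then*
$$|e^{\mathrm i\omega\cdot I(x)}-1|\le\Lambda n^{-1/2}+\Lambda\Big(\frac{|v|+\Lambda}{n\mu_j(v)}\Big)^{1/2}. \tag{6}$$
*Consequently, if $|\psi|\le2$ and $\nu_{z_j}\psi=0$, then*
$$\int|e^{\mathrm i\omega\cdot I(x)}-1|\,\bar\rho(v)\,dv+\Big|\int\psi(v)e^{\mathrm i\omega\cdot I(x)}\rho(t_j,v;z_j)\,dv\Big|\lesssim(nd_j)^{-1/2}. \tag{7}$$

*(c) The slope $v$ of a block with leader $j$ and another member $l$ satisfies*
$$|v\cdot(z_l-z_j)-q(z_l)+q(z_j)|\le\Lambda\sqrt{d(z_j,z_l)/n}. \tag{8}$$
*For fixed positions, the integral of $\bar\rho$ over this set is $\lesssim(nd_j)^{-1/2}$.*

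**Proof.** (a) Given the levels of the earlier leaders, the level of leader $j$ lies in an interval of length $2\Lambda(d_j^-/n)^{1/2}$. Multiply these lengths by $n^{|\mathcal P|}$ and by the bound in Lemma 2.

(b) Write $I(x)=\mathbf 1_S$, so that $j\in S$. If $S$ contains all the points, (6) is immediate. Otherwise choose $i\in S$ and $l\notin S$ at distance $\ell(S)$. Because $h(z_i,x)\le t_i$,
$$\mu_j(v)\le h(z_l,x)-t_l\le(|v|+\Lambda)\,\ell(S),$$
and (6) follows from the definition of $\mathcal K$.

The one-dimensional marginals of $(1+|v|)^{1/2}\bar\rho(v)$ are bounded and integrable. Integrating (6), or using the trivial bound when $d_j=1/n$, therefore bounds the first term of (7). For the second term, note also that $\int\psi\rho(t_j,v;z_j)\,dv\lesssim n^{-1/2}$, because this integral vanishes at $t_j=q(z_j)$.

(c) Inequality (8) is part of typicality. If $|z_l-z_j|\ge1/n$, it defines a slab of width at most $2\Lambda(nd_j)^{-1/2}$. Otherwise $nd_j=1$ and there is nothing to prove. □

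We integrate products of these factors with the following lemma.

**Lemma 4.** *(a) Let $\xi_1,\dots,\xi_N$ be independent, and let $a_{ij}=a_{ij}(\xi_i,\xi_j)\ge0$. Suppose that $\mathrm Ea_{ii}\le A_i$ and that, for $j\neq i$, $\mathrm E[a_{ij}\mid\xi_j]\le A_i$ and $\mathrm Ea_{ij}^2\le A_i^2$. Then*
$$\mathrm E\prod_i\sum_ja_{ij}\le N^N\prod_iA_i.$$

*(b) Let $z_1,\dots,z_N$ be independent points, and let $L$ be a fixed set, possibly empty. Suppose that for all $x>0$ and $y$,*
$$\Pr\{\operatorname{dist}(z_i,L\cup\{y\})\le x\}\le x/l_i,\qquad l_i\le1 .$$
*Let $\tilde d_i$ be the larger of $1/n$ and the distance from $z_i$ to the union of $L$ and the other points. Then*
$$\mathrm E\prod_i(n\tilde d_i)^{-1/2}\le C\prod_i\Big(\frac{\log n}{nl_i}\Big)^{1/2}.$$

**Proof.** (a) Expanding the product gives $N^N$ terms $\prod_ia_{i,j(i)}$. In the graph of the map $i\mapsto j(i)$, repeatedly integrate out a vertex $i$ that has no incoming edge. Each such vertex costs at most $A_i$, and only disjoint cycles remain. A loop costs at most $A_i$. A longer cycle is the trace of a product of integral operators, so it is at most the product of their Hilbert–Schmidt norms.

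(b) Apply (a), using
$$\int_{1/n}^\infty\frac{\min(1,x/l_i)}{nx^2}\,dx\le \frac{C\log n}{nl_i}$$
to bound the conditional second moments. □

## 4. From One Step to Two Steps

For a deterministic point $\theta$ and direction $v\ne0$, write $z_\tau=\theta-\eta\tau v$. For a deterministic measurable function $\psi(\tau,w)$, define
$$\Delta_1(\theta,v;\psi)=\mathrm E_\tau\big[\psi(\tau,D(z_\tau))-\nu_{z_\tau}\psi(\tau,\cdot)\big].$$
This compares the IPA estimator after one step with a fresh draw from $\nu_{z_\tau}$. Let $\|\cdot\|_N$ denote the $L^N$ norm over the sample.

**Theorem 1.** *Suppose that Assumption 1 holds, $|\theta|\le R+1$, $0<|v|\le\Lambda$, and $|\psi|\le1$. Then, for every even $N$,*
$$\|\Delta_1\|_N\lesssim(m|v|)^{-1/2}.$$

**Proof.** Write $\Delta_1^N$ as an average over independent $\tau_1,\dots,\tau_N$, and apply (5) at the points $z_j=\theta-\eta\tau_jv$. Restrict to typical levels and to $\mathcal K$.

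First integrate the slopes of singleton blocks by (7). Next integrate $\omega$ and the levels by Lemma 3(a), retaining the constraints (8). Finally integrate the remaining slopes by Lemma 3(c). Every point now carries a factor $\lesssim(nd_j)^{-1/2}$. Lemma 4(b), with $l_j=a\eta|v|$, completes the proof. □

The error $\varepsilon=(n\eta)^{-1/2}$ in Theorem 1 suffices for consistency. It is too large for a central limit theorem at the scale $(n\sqrt\eta)^{-1/2}$, so we look one step further. The difficulty is that the direction of the second step depends on the data.

Let $\psi(w)$ be bounded by one, and put $\psi^\circ(z)=\psi(D(z))-\nu_z\psi$. Let $u^\perp$ be the component of $u$ orthogonal to $v$. Define
$$\Psi(z,u)=1\{|u|\le\Lambda,\ |u^\perp|\ge\varepsilon\}\,\mathrm E_\sigma\psi^\circ(z-\eta\sigma u),$$
$$\Delta_2=\mathrm E_\tau\big[\Psi(z_\tau,D(z_\tau))-\nu_{z_\tau}\Psi(z_\tau,\cdot)\big].$$

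**Theorem 2.** *Suppose that Assumption 1 holds, $|\theta|\le R$, and $0<|v|\le\Lambda$. Then, for every even $N$,*
$$\|\Delta_2\|_N\lesssim\varepsilon\kappa/|v|.$$

**Proof.** *Step 1: Expansion.* The power $\Delta_2^N$ involves $N$ *parents* $z_i=\theta-\eta\tau_iv$ and $N$ *children* $z_{N+i}=z_i-\eta\sigma_iu_i$. It is a sum of $2^N$ terms. In each term, a parent is either *real*, with $u_i=D(z_i)$, or a *ghost*, with an independent $u_i\sim\nu_{z_i}$ and a minus sign.

Ties have probability zero. Indeed, two affine functions that agree at a child for a set of $\sigma_i$ of positive measure also agree at its parent. We may therefore apply (5) to all $2N$ points, including the ghost parents, and restrict to typical levels and to $\mathcal K$.

Fix $\mathcal P$. Call a parent *shared* if its block contains another parent. To define leaders and $d_j^-$, list the shared parents first, then the other parents, and then the children. For each parent that is a singleton block, we add its real and ghost terms. For every other parent, we fix one of the two alternatives.

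*Step 2: A factor for each point.* For a singleton parent $i$, use $(t_i,u_i)$ as the variables in both of its terms. The rest of the integrand is then the same in the two terms, and their sum contains the factor
$$\rho(t_i,u_i;z_i)e^{\mathrm i\omega\cdot I(t_i,u_i)}-\nu_{z_i}(u_i)\int\rho(t_i,w;z_i)e^{\mathrm i\omega\cdot I(t_i,w)}dw. \tag{9}$$
Here an observation is written as its level at $z_i$ and its slope. With both exponentials replaced by one, (9) is $\lesssim n^{-1/2}\bar\rho(u_i)$. By (7), replacing the second exponential costs $\lesssim(nd_i)^{-1/2}\bar\rho(u_i)$.

To treat the first exponential, put
$$P_{il}=(u_i-\nabla q(\theta))\cdot(z_l-z_i).$$
All points lie within $4\Lambda\eta$ of $\theta$, and $\sqrt{\eta/n}+\eta^2\le\eta\kappa^2$. Typicality therefore gives
$$|t_l-t_i-\nabla q(\theta)\cdot(z_l-z_i)|\le\lambda/2,\qquad\text{where }\lambda=C\Lambda^2\eta\kappa^2 .$$
If $|P_{il}|>\lambda$ for all $l\ne i$, then $\mu_i(u_i)\ge\lambda/2\ge\eta m^{-1/2}$, and (6) is $\lesssim\kappa$. Hence (9) is $\lesssim\bar\rho(u_i)F_i$, where
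$$F_i=\kappa+\sum_{l\ne i}\Big[\big(n\,d(z_i,z_l)\big)^{-1/2}+1\{|P_{il}|\le\lambda\}\Big].$$

Now integrate the slopes of singleton children by (7), and then $\omega$ and the levels by Lemma 3(a). Apply Lemma 3(c) to each nonsingleton block that has no parent or whose only parent is a ghost. This is legitimate because no position depends on the slope of such a block. If the only parent $i$ of a nonsingleton block is real, then $t_l-t_i=u_i\cdot(z_l-z_i)$ for another member $l$. In that case $|P_{il}|\le\lambda$, and so $F_i\ge1$.

Up to a fixed power of $\Lambda$ per point, we are left with the following factors:

- $(nd_j)^{-1/2}$ for each child $j$;
- $F_i$ for each unshared parent $i$;
- $(nd_i^-)^{-1/2}$ for each shared parent $i$ that is a follower.

The remaining slopes carry the weight $\bar\rho$. Let $L$ be the line $\theta+\mathbb Rv$. For a child $j$, we replace $d_j$ by the smaller quantity $\tilde d_j$ of Lemma 4(b), formed from $L$ and the other children.

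*Step 3: Unshared parents.* For each unshared parent, change variables from $u_i$ to the position $z_{N+i}$ of its child. The measure $1\{|u_i|\le\Lambda\}\bar\rho(u_i)\,du_i$ is at most $C\Lambda^p$ times the uniform law of $z_{N+i}$ on the ball of radius $4\Lambda\eta$ about $\theta$. We use this uniform law from now on.

Fix all children, all $\sigma_i$, and all variables of the shared parents. The remaining $\tau_i$ are independent, and $u_i=(z_i-z_{N+i})/(\eta\sigma_i)$. For fixed $z_l$, the quantity $P_{il}$ is a quadratic polynomial in $\tau_i$ with leading coefficient $-\eta|v|^2/\sigma_i$. Thus
$$\Pr\{|P_{il}|\le\lambda\mid z_l\}\le C\sqrt{\lambda/(\eta|v|^2)}\lesssim\kappa/|v| .$$

If $l$ is another unshared parent, then
$$P_{il}=-\frac{\eta|v|^2}{\sigma_i}(\tau_i-\tau_l)(\tau_i-c_i)$$
for a fixed number $c_i$. Integrating over both $\tau_i$ and $\tau_l$ gives $\Pr\{|P_{il}|\le\lambda\}\lesssim\kappa^2/|v|^2$, with a logarithm absorbed in $\lesssim$. In addition,
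$$\mathrm E\big[(n\,d(z_i,z_l))^{-1}\mid z_l\big]\lesssim(m|v|)^{-1}\lesssim\kappa^2/|v|^2 .$$
Collect $\kappa$ and the terms of $F_i$ with fixed $z_l$ into $a_{ii}$. Lemma 4(a) then gives a factor $\lesssim\kappa/|v|$ for each unshared parent, uniformly in the fixed variables.

*Step 4: Children and shared parents.* Given the shared parents and their directions, the children are independent. Because $p\ge2$, Lemma 4(b) applies with $l_j=\eta/C$ to the child of an unshared parent. It applies with $l_j=\eta|u_i^\perp|/C$ to the child of a shared parent $i$, for that child is uniform on a segment of length $2a\eta|u_i|$ and is at distance at least $(1-a)\eta|u_i^\perp|$ from $L$. The resulting factors are $\varepsilon$ and $\varepsilon|u_i^\perp|^{-1/2}$, respectively. An unshared parent and its child therefore contribute $\lesssim\varepsilon\kappa/|v|$.

For a shared parent, $d_i^-$ involves only earlier shared parents. Integrating their $\tau_i$ in reverse order gives $(m|v|)^{-1/2}$ for each follower.

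Finally, consider a block with $k\ge2$ parents. Each ghost direction contributes $\int|u^\perp|^{-1/2}\bar\rho(u)\,du<\infty$. The real parents, if there are any, have a common direction $u$ with $\varepsilon\le|u^\perp|\le\Lambda$. Together they contribute at most
$$\Lambda^k\int_{|u^\perp|\ge\varepsilon}|u^\perp|^{-k/2}\bar\rho(u)\,du\le C\Lambda^km^{(k-2)/4}\log n .$$
Up to a fixed power of $\Lambda$ per point, these $k$ parents and their children contribute
$$(m|v|)^{-(k-1)/2}\,m^{-k/2}\,m^{(k-2)/4}=m^{-3k/4}|v|^{-(k-1)/2}.$$
This is at most $(\Lambda\varepsilon\kappa/|v|)^k$. Summing over the finitely many partitions and alternatives proves the theorem. □

We next make both theorems uniform over the steps that the algorithm can take. Let $\zeta(z)=D(z)-\nabla q(z)$. Let $g_z$ be the density of $\tau W$ with $W\sim\nu_z$, and put
$$\beta(z)=\int\nabla e(z-\eta y)\,g_z(y)\,dy .$$

**Lemma 5.** *The following bounds hold uniformly in $v\in\{V_1,\dots,V_n\}$.*

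*(a) $\Delta_1(\theta,v;\psi)\prec(m|v|)^{-1/2}$, uniformly in $|\theta|\le R+1$ and over any deterministic family of polynomially many functions with $|\psi|\le1$.*

*(b) Uniformly in $|\theta|\le R$, with $s=\inf_\tau|D(z_\tau)|$,*
$$\mathrm E_\tau\mathrm E_\sigma\,\zeta\big(z_\tau-\eta\sigma D(z_\tau)\big)-\mathrm E_\tau\beta(z_\tau)\prec\frac{\varepsilon\kappa}{|v|}+\frac1{m\sqrt{|v|s}} .$$

**Proof.** Take an $n^{-12}$-net of the pairs $(\theta,v)$. Because $N$ is arbitrary, Markov's inequality makes Theorems 1 and 2 hold in the sense of $\prec$ on the whole net.

For $j\ne l$ we have $\Pr\{|V_i\cdot(V_j-V_l)|\le x\}\le Cx$, because $\mathrm E|V|^{-1}<\infty$. Hence, with probability tending to one, all these products exceed $n^{-4}$ in absolute value. Along a step in a sample direction, all differences $h(z_\tau,X_j)-h(z_\tau,X_l)$ then exceed $n^{-10}$ in absolute value, except on a set of $\tau$ of measure $O(n^{-3})$. The same holds along the second step, whose direction is also a sample slope.

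Moving $(\theta,v)$ to the nearest net point therefore changes the selected observations only on a set of measure $O(n^{-3})$. The terms involving $\nu_z$, $\nabla q$, and $\beta$ also change by $O(n^{-3})$. This proves (a) and reduces (b) to the net.

For (b), apply Theorem 2 to the coordinates of $\psi(w)=w1\{|w|\le\Lambda\}/\Lambda$. Then $\Lambda\psi^\circ=\zeta$ up to a negligible error. It remains to remove the indicator in $\Psi$, and directions with $|u|>\Lambda$ contribute negligibly.

In the real term, Theorem 1 shows that the set of $\tau$ with $|D(z_\tau)^\perp|<\varepsilon$ has measure $\prec(m|v|)^{-1/2}$. On this set the average over $\sigma$ is $\prec(ms)^{-1/2}$, by (a). In the ghost term, Theorem 1 and Minkowski's inequality bound each $L^N$ norm of the omitted part by
$$C\Lambda^{C'}\int_{|u^\perp|<\varepsilon}(m|u|)^{-1/2}\bar\rho(u)\,du\lesssim m^{-1}.$$
Without the indicator, the ghost term is $\mathrm E_\tau\beta(z_\tau)$ up to a negligible error, because $\zeta=\nabla e$ almost everywhere on $\{|z|\le R+2\}$. □

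## 5. A Consistent Optimizer

Let $\mathrm E_k$ denote expectation given the sample and $\tau_1,\dots,\tau_k$. Put $D_k=D(\theta_k)$ and $w_k=(m|D_k|)^{-1/2}$. Martingale inequalities are applied conditionally on the sample, and the process is stopped when it leaves the region under consideration.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Then the iterates (1) satisfy $|\theta_k-\theta^*|\prec\sqrt\eta$, uniformly in $\eta^{-1}\log^2n\le k\le3n$.*

**Proof.** Let $T$ be the smaller of $3n$ and the first time at which $|\theta_k|>R$. We first rule out long stretches of very short steps. Because $p\ge2$, we have $\max_i|V_i|^{-1}\prec n^{1/2}$. Thus, with probability tending to one, every $w_k$ is at most $\bar w=n^{-(1-2\gamma)/6}$. Lemma 5(a), with $\psi(w)=\min\{(m|w|)^{-1/2}/\bar w,1\}$, gives
$$\mathrm E_kw_{k+1}\le C\varepsilon+\Lambda\bar ww_k\le C\varepsilon+w_k/4,\qquad k<T .$$

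A variable $Z\in[0,1]$ satisfies $\mathrm Ee^Z\le e^{2\mathrm EZ}$. Outside a negligible event we therefore have
$$\sum w_{k+1}\le2\sum\mathrm E_kw_{k+1}+\log^2n$$
on every interval of times before $T$. Combining the last two displays yields
$$\sum_{k=j}^{j+l}w_k\prec1+\varepsilon l,\qquad j+l\le T. \tag{10}$$

Lemma 5(a) also gives $\mathrm E_k\zeta(\theta_{k+1})\prec w_k$. By (10) and Azuma's inequality,
$$\sum_{k=j}^{j+l-1}\big(\tau_{k+1}D_k-\nabla q(\theta_k)\big)\prec\sqrt l+\varepsilon l .$$
For $l\le\lceil1/\eta\rceil$ the right side is $O(\eta^{-1/2})$. By Gronwall's inequality, $\theta_{j+l}$ is then within $O_\prec(\sqrt\eta)$ of the solution at time $\eta l$ of $\dot z=-\nabla q(z)$, $z(0)=\theta_j$. By Assumption 2, that solution has norm at most $e^{-c_0\eta l}|\theta_j|$.

Iterating over consecutive intervals gives
$$|\theta_k|\le e^{-c_0\eta k}|\theta_0|+O_\prec(\sqrt\eta),\qquad k\le T .$$
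Because $|\theta_0|<R$, we have $T=3n$ with probability tending to one, and the theorem follows. □

## 6. A Central Limit Theorem

Write $\langle F\rangle=n^{-1}\sum_{k=n+1}^{2n}F(\theta_k)$. In such an average, terms of size $O_\prec(\Phi)$ may be replaced by their conditional expectations one or two steps earlier. By Azuma's inequality, the cost is $O_\prec(\Phi n^{-1/2})$. Define
$$\mathcal LU(z)=\int\big[U(z-\eta y)-U(z)\big]g_z(y)\,dy .$$
This would be the generator of (1) if a fresh gradient were drawn from $\nu_z$ at each step.

**Lemma 6.** *(a) With probability tending to one, $|D(z)|\ge\Lambda^{-2}\varepsilon$ for all $|z|\le\Lambda\sqrt\eta$. Moreover, $\langle|D|^{-1}\rangle\prec1$.*

*(b) Let $U$ be a smooth function that may depend on the sample. Suppose that, for some fixed $A$,*
$$\nabla^jU(z)\prec\Phi\,\eta^{-j}(1+|z|/\sqrt\eta)^A,\qquad1\le j\le p+2 .$$
*Then $\langle\mathcal LU\rangle\prec\Phi\varepsilon$.*

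**Proof.** (a) By (2), an observation with $|V_i|\le\varepsilon$ that is selected at such a point $z$ satisfies $|Y_i-q(0)|\le C\Lambda^2\eta$. The expected number of observations that satisfy this inequality and have $|V_i|<\Lambda^{-2}\varepsilon$ is at most
$$Cn\Lambda^2\eta(\Lambda^{-2}\varepsilon)^2=C\Lambda^{-2}.$$
This proves the first claim.

Apply Lemma 5(a) to $|w|^{-1}$ truncated at $\Lambda^2/\varepsilon$. It gives $\mathrm E_k|D_{k+1}|^{-1}\le C+\Lambda^3w_k/\varepsilon$. The second claim now follows from (10), because $\varepsilon^{-1}n^{-1/2}\le1$ and $\delta$ is arbitrary.

(b) Put $F(z,w)=\mathrm E_\sigma U(z-\eta\sigma w)-U(z)$. Then $F(\theta_k,D_k)$ is the conditional mean of $U(\theta_{k+1})-U(\theta_k)$. By telescoping, its time average is $\prec\Phi n^{-1/2}$. Furthermore,
$$\mathrm E_k\big[F(\theta_{k+1},D_{k+1})-\mathcal LU(\theta_{k+1})\big]=\Delta_1(\theta_k,D_k;\psi),$$
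where $\psi(\tau,w)=F(\theta_k-\eta\tau D_k,w)$.

This $\psi$ is random, but it is smooth. For $\tau\in[0,2]$ and $|w|\le2\Lambda$, its derivatives of order at most $p+2$ are bounded by $\Phi$ times a fixed power of $\Lambda$. Cut it off smoothly outside $[1-a,1+a]\times\{|w|\le\Lambda\}$, and expand it in a Fourier series on $[0,2]\times[-2\Lambda,2\Lambda]^p$. The values of $w$ with $|w|>\Lambda$ contribute negligibly.

Up to fixed powers of $\Lambda$, the absolute values of the Fourier coefficients sum to at most $\Phi$, and those with index larger than $n$ sum to at most $\Phi/n$. Applying Lemma 5(a) to the remaining modes gives $\Delta_1\prec\Phi w_k$. The claim follows from (10). □

Let $W\sim\nu_{\theta^*}$ and $f_*=f(q(\theta^*);\theta^*)$. Define the positive definite matrices $\Sigma$ and $\Omega$ by
$$H\Sigma+\Sigma H=\Big(1+\frac{a^2}3\Big)\mathrm E[WW^{\mathsf T}],\qquad\Omega=\frac1{f_*}\,\mathrm E\bigg[\frac{WW^{\mathsf T}}{\sqrt{4\pi W^{\mathsf T}\Sigma W}}\bigg]. \tag{11}$$
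The next lemma identifies the smoothing performed by the algorithm. The sampling error is averaged against a nearly normal kernel of bandwidth $\sqrt\eta$.

**Lemma 7.** *There are deterministic densities $\bar g_n$, converging in the Schwartz space to the $N(0,\Sigma)$ density, such that*
$$\langle\nabla q\rangle=-G_n+O_\prec(\varepsilon\kappa),\qquad G_n=\int\nabla e(\sqrt\eta\,y)\,\bar g_n(y)\,dy .$$

**Proof.** Note that $\varepsilon\kappa=m^{-3/4}+n^{-1/2}$. Summing (1) gives $\langle D\rangle\prec n^{-1/2}$. Lemmas 5(b) and 6(a) give $\langle\zeta\rangle=\langle\beta\rangle+O_\prec(\varepsilon\kappa)$. It remains to show that $\langle\beta\rangle=G_n+O_\prec(\varepsilon\kappa)$.

Let $A=I_p-\eta H$, and let $Z_0,Z_1,\dots$ be i.i.d. with density $g_0$. They have mean zero and covariance $(1+a^2/3)\mathrm E[WW^{\mathsf T}]$. Define $QU(z)=\mathrm E\,U(Az-\eta Z_0)$, with the sample held fixed. Then
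$$Q^j\nabla e(z)=\int\nabla e(A^jz+s_jy)\,g^{(j)}(y)\,dy,$$
where $s_j=\eta\min(j,1/\eta)^{1/2}$ and $g^{(j)}$ is the density of $-(\eta/s_j)\sum_{i<j}A^iZ_i$.

We claim that the $g^{(j)}$ form a bounded set in the Schwartz space. Their moments are uniformly bounded by the Marcinkiewicz–Zygmund inequality. For every $K$, the characteristic function of $Z_0$ is at most $(1+|\xi|^2/C)^{-K}$ in modulus. Using the first $j'=\min(j,\lceil1/\eta\rceil)$ summands, the characteristic function of $g^{(j)}$ is therefore at most
$$\big(1+|\xi|^2/(Cj')\big)^{-Kj'}\le(1+|\xi|^2/C)^{-K}.$$
Hence all derivatives of $g^{(j)}$ are uniformly bounded, and interpolation with the moment bounds proves the claim.

Let $J=\lceil\eta^{-1}\log^2n\rceil$ and $\bar g_n=g^{(J+1)}$. By Lyapunov's theorem, these laws converge weakly to $N(0,\Sigma)$. Bounded sets in the Schwartz space are relatively compact, so the densities also converge in that space.

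Now put $U=\sum_{j=1}^JQ^j\nabla e$. Because $A^{J+1}$ is negligible, for bounded $z$ we have
$$QU(z)-U(z)=G_n-Q\nabla e(z)+O_\prec(n^{-1}). \tag{12}$$
By (4),
$$\nabla^lU\prec\varepsilon\eta^{-l}\sum_{j\le J}\min(j,1/\eta)^{-1/4-l/2}.$$
Thus $\nabla U\prec\varepsilon\eta^{-5/4}$, and $\nabla^lU\prec\varepsilon\eta^{-l}$ for $l\ge2$. Lemma 6(b) gives
$$\langle\mathcal LU\rangle\prec\varepsilon^2\eta^{-1/4}\le\varepsilon\kappa. \tag{13}$$

The operators $\mathcal L$ and $Q$ use the step densities $g_z(y)$ and $g_0(y-Hz)$. These densities differ by $O(|z|)$ in the Schwartz space, and their means differ by $O(|z|^2)$. For $|z|\prec\sqrt\eta$, Taylor's formula and (4) give
$$\mathcal LU(z)-\big(QU(z)-U(z)\big)\prec\varepsilon\eta^{-1/4}|z|^2+\varepsilon|z|\prec n^{-1/2},$$
$$\beta(z)-Q\nabla e(z)\prec\varepsilon|z|\prec n^{-1/2}.$$
Averaging (12) over the iterates and using (13) completes the proof. □

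We can now prove the main theorem.

**Theorem 4.** *Suppose that $h$ is linear, $p\ge2$, Assumptions 1 and 2 hold, and $\bar\theta$ is given by (1) with $\eta=cn^{-\gamma}$, $0<\gamma<1/2$. There are vectors $B_1,B_2,\dots$, not depending on $n$, $c$, $\gamma$, or $\theta_0$, such that for every integer $K\ge0$ with $\gamma>2/(4K+5)$,*
$$\sqrt{n\sqrt\eta}\,\Big(\bar\theta-\theta^*-\sum_{j=1}^KB_j\eta^j\Big)\Rightarrow N\big(0,\,H^{-1}\Omega H^{-1}\big).$$
*The first coefficient is*
$$B_1=-\frac12H^{-1}\sum_{i,l}\Sigma_{il}\,\partial_i\partial_l\nabla q(\theta^*).$$
*In particular, if $\eta=cn^{-2/5}$, then*
$$n^{2/5}(\bar\theta-\theta^*)\Rightarrow N\big(cB_1,\ c^{-1/2}H^{-1}\Omega H^{-1}\big).$$

**Proof.** We first expand the bias. For a monomial $U$ of degree $d$,
$$-\frac{\mathcal LU}{\eta}=\nabla q\cdot\nabla U-\sum_{j=2}^d\frac{(-1)^j\eta^{j-1}}{j!}\int\nabla^jU(z)[y,\dots,y]\,g_z(y)\,dy. \tag{14}$$
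For $d=1$, the time average of (14) is given by Lemma 7. For $d\ge2$, Lemma 6(b) with $\Phi=\eta^{3/2}$ shows that it is $\prec n^{-1/2}$.

Expand (14) in $z$ up to degree $2K+1$. By Theorem 3, the remainder is $\prec\eta^{K+1}$ at the iterates. Let $\mathbf M$ be the vector of time averages of all monomials of degrees $1$ to $2K+1$, ordered by degree. Its first block is $\bar\theta$, and
$$\big(\mathbf A+\eta\mathbf C(\eta)\big)\mathbf M=\eta\,\mathbf b(\eta)-(G_n,0,\dots,0)+O_\prec(\varepsilon\kappa+\eta^{K+1}).$$
Here $\mathbf C$ and $\mathbf b$ are deterministic polynomials in $\eta$, and $\mathbf A$ represents the truncated map $U\mapsto\nabla q\cdot\nabla U$.

The matrix $\mathbf A$ is block upper triangular. Its diagonal blocks represent $U\mapsto Hz\cdot\nabla U$, whose eigenvalues are sums of eigenvalues of $H$. Hence $\mathbf A$ is invertible, and its first diagonal block is $H$. By (4), $\eta G_n\prec n^{-1/2}$. Solving the system gives
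$$\bar\theta=\sum_{j=1}^KB_j\eta^j-H^{-1}G_n+O_\prec(\varepsilon\kappa+\eta^{K+1}). \tag{15}$$
The coefficients do not depend on $K$, as one sees by comparing (15) for different $K$ at a small $\gamma$.

For $K\ge1$, only the degree-two block of $\mathbf b(0)$ is nonzero. Back substitution in $\mathbf A^{-1}\mathbf b(0)$ gives first the equation for $\Sigma$ in (11) and then the formula for $B_1$. After multiplication by $\sqrt{n\sqrt\eta}$, the remainder in (15) is
$$O_\prec\big((n\eta^2)^{-1/4}+\eta^{1/4}+n^{1/2}\eta^{K+5/4}\big),$$
which tends to zero.

It remains to find the limit law of $G_n$. Put $b=\sqrt\eta$ and $S_y=\{x:h(by,x)\le q(by)\}$. Integrating by parts and applying (3), we get
$$G_n=\frac1{nbf_*}\sum_{i=1}^n\xi_i+O_\prec(\varepsilon\kappa),\qquad\xi_i=\int1\{X_i\in S_y\}\nabla\bar g_n(y)\,dy .$$
The $\xi_i$ are i.i.d. and uniformly bounded. Because $\Pr(S_y)=\alpha$ and $\int\nabla\bar g_n=0$, they are centered, and
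$$\mathrm E[\xi_1\xi_1^{\mathsf T}]=-\frac12\iint\Pr(S_y\triangle S_{y'})\,\nabla\bar g_n(y)\nabla\bar g_n(y')^{\mathsf T}dy\,dy' .$$

Because $\nabla q(0)=0$, the ratio $\Pr(S_y\triangle S_{y'})/b$ converges to $f_*\mathrm E|W\cdot(y-y')|$. It is bounded by $C(|y|+|y'|)$, so we may pass to the limit under the integral.

Now integrate by parts in $y$ and in $y'$. The distributional Hessian of $x\mapsto|w\cdot x|$ is $2ww^{\mathsf T}$ times the Dirac function of $w\cdot x$, and $y-y'$ has limit law $N(0,2\Sigma)$. It follows that $\mathrm E[\xi_1\xi_1^{\mathsf T}]/b\to f_*^2\Omega$. Because $nb\to\infty$, Lindeberg's theorem gives $\sqrt{nb}\,G_n\Rightarrow N(0,\Omega)$. Together with (15), this proves the theorem. □

**Remark.** The random step lengths are not the source of the smoothing. They enter (11) only through the factor $1+a^2/3$, so $\Sigma$ remains positive definite as $a\downarrow0$. The kernel is generated by $\mathrm E[WW^{\mathsf T}]$, the limiting covariance of the IPA estimator at $\theta^*$. This is the same quantity that makes the estimator inconsistent.

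Write $\bar\theta(\eta)$ to display the step length. The bias can be reduced by combining runs on the same sample.

**Corollary 1.** *Under the assumptions of Theorem 4, let $K\ge0$ and $\eta=cn^{-2/(4K+5)}$. Then*
$$\sum_{l=1}^{K+1}(-1)^{l-1}\binom{K+1}{l}\bar\theta(l\eta)=\theta^*+O_P\big(n^{-(2K+2)/(4K+5)}\big).$$

**Proof.** The weights sum to one and annihilate $l,l^2,\dots,l^K$. Apply Theorem 4 to each run, with $K+1$ in place of $K$. □

Two runs give the rate $n^{-4/9}$, and the exponent tends to $1/2$ as $K$ grows.

## 7. Comparison with the Exact Minimizer

Let $\hat\theta$ be any global minimizer of $\hat q$ on $\{|\theta-\theta^*|\le R\}$. The first claim below is the familiar cube-root phenomenon of Kim and Pollard (1990). We include a short proof for the present model.

**Theorem 5.** *Under the assumptions of Theorem 4, $\Pr\{|\hat\theta-\theta^*|\le n^{-1/3-\delta}\}\to0$ for every $\delta>0$. Consequently, if $1/3<\gamma<1/2$, then*
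$$\frac{q(\bar\theta)-q(\theta^*)}{q(\hat\theta)-q(\theta^*)}\xrightarrow{P}0 .$$

**Proof.** By (2), the minimum of $\hat q(\theta)-\hat q(0)$ over $|\theta|\le n^{-1/3-\delta}$ is $o_P(n^{-2/3})$.

Fix a unit vector $u$. By (3) and the calculation of $\Pr(S_y\triangle S_{y'})$ above, now with $b=n^{-1/3}$, the process
$$n^{2/3}\big[\hat q(sn^{-1/3}u)-\hat q(0)\big],\qquad s\ge0,$$
converges in finite-dimensional distributions to
$$\tfrac12s^2u^{\mathsf T}Hu+\big(\mathrm E|W\cdot u|/f_*\big)^{1/2}\mathbb B(s),$$
where $\mathbb B$ is a standard Brownian motion. The limit is almost surely negative at some rational $s$. Therefore
$$\lim_{x\downarrow0}\liminf_{n\to\infty}\Pr\{\hat q(\hat\theta)-\hat q(0)<-xn^{-2/3}\}=1,$$
which proves the first claim.

For $1/3<\gamma<1/2$, Theorem 4 gives $|\bar\theta|=O_P(n^{-1/3-\delta'})$ for some $\delta'>0$. By Assumption 2, $q(\theta)-q(0)$ lies between two positive multiples of $|\theta|^2$ on the ball. Taking $\delta<\delta'$ proves the second claim. □

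To illustrate the results, take the $p$-dimensional version of the example that Hong (2009, §5) uses to show inconsistency. Let $Y$ and the coordinates of $V$ be independent standard normal variables, and let $\alpha>1/2$. Then $q(\theta)=z_\alpha\sqrt{1+|\theta|^2}$, where $z_\alpha$ is the standard normal quantile, and $\theta^*=0$.

At the optimum the true gradient is zero, whereas $D(0)$ is standard normal for every $n$. The symmetry $V\mapsto-V$ forces every $B_j$ to vanish. A single run from any fixed starting point therefore converges at the rate $n^{-1/2+\gamma/4}$, for any $0<\gamma<1/2$.

## 8. Conclusions

We have studied gradient descent on the unsmoothed sample quantile of a linear loss. Under Assumptions 1 and 2, and with slightly randomized step lengths, the inconsistent IPA estimator yields a consistent and asymptotically normal optimizer. For suitable step lengths, this optimizer is more accurate by a power of $n$ than the exact solution of the sample problem.

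The results are asymptotic, with $p$ and $\alpha$ fixed, and we have not tested them numerically. The proofs do not cover nonlinear losses, heavy-tailed coefficients, or $p=1$. They also need $a>0$, because the randomness of the step length allows averaging along a segment. Whether the same limit holds for exactly constant steps remains open.

## Appendix

**Proof of Lemma 1.** The bound on $\max_i|V_i|$ holds because $V$ has moments of all orders. On that event, $\hat q$ is $\Lambda$-Lipschitz.

Let $P$ be the law of $X$ and $P_n$ the empirical law. Half-spaces and their set differences form a Vapnik–Chervonenkis class. By the relative deviation inequalities for such classes (Boucheron et al. 2005, Theorem 5.1), outside a negligible event all these sets satisfy
$$|P_n(S)-P(S)|\le\log n\,\sqrt{P(S)/n}+n^{-1}\log^2n. \tag{16}$$

Work in a fixed ball that contains the support of the cutoff. Put $\hat S_z=\{x:h(z,x)\le\hat q(z)\}$ and $G(z)=P(\hat S_z)-\alpha$. Almost surely, at most $p+1$ observations tie at any $z$. Hence $P_n(\hat S_z)=\alpha+O(1/n)$, and (16) gives $|G(z)|\le Cn^{-1/2}\log n$.

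Next, $P(\hat S_z\triangle\hat S_{z'})\le C\Lambda|z-z'|$. Applying (16) to the two set differences gives
$$|G(z)-G(z')|\le C\Lambda^{1/2}\log^2n\,\sqrt{d(z,z')/n}.$$
The number $\hat q(z)$ is the true quantile at level $\alpha+G(z)$, and the true quantile is a smooth function of the level and of $z$. This proves (2) for $\hat q-q$ with room to spare, and multiplication by the cutoff preserves it.

Finally, apply (16) to the difference between $\hat S_z$ and $S=\{x:h(z,x)\le q(z)\}$, which has probability $|G(z)|$. It gives
$$G(z)=-(P_n(S)-\alpha)+O(n^{-3/4}\log^2n).$$
Because $G(z)=f(q(z);z)\,e(z)+O(e(z)^2)$ for $|z|\le R$, (3) follows. □
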